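# Learning Polynomials with SGD at Near-Optimal Width and Truly Sublinear Cost per Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $N=M^2/\epsilon^2$. Qin, Song and Yang, building on Daniely, train a two-layer shifted ReLU network by SGD to learn even polynomials of constant degree $c$ and coefficient norm $M$ with excess loss $\epsilon$. For general input distributions their width is $m=\widetilde O(N)$. An iteration with batch size $b$ in dimension $d$ costs $\widetilde O(m^{1-\Theta(1/d)}bd)$.

We improve both exponents. From an initialization computed with $O(N^{1/c})$ unlabeled samples, SGD learns all such polynomials, even or not, under every input distribution at width $O(N^{1-1/c}\log N)$. This takes $O(N\log N)$ iterations, and $O(N)$ iterations suffice at width $O(N^{1-1/c+\delta})$ for any fixed $\delta>0$. The exponent $1-1/c$ is optimal for two-layer ReLU networks, however they are trained. The amortized cost of an iteration is $O(m^{1-0.6/c}bd)$ in every dimension.

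## 1 Introduction

The cost of training a neural network depends on its width, on the number of gradient steps, and on the work done in each step. Most convergence proofs need networks much wider than the target function requires, and then pay for every neuron in every step.

Polynomials of bounded norm are a standard test case. Daniely [Dan20] showed that SGD on a two-layer network learns even polynomials of coefficient norm $M$ in $O(N)$ steps at width $\widetilde O(NR^2/d)$, where $N=M^2/\epsilon^2$. Here $R^2/d$ bounds the second moment of the input in every direction. Qin, Song and Yang [QSY23] keep these two bounds and use half-space reporting to lower the cost of a step from $O(mbd)$ to $\widetilde O(m^{1-\Theta(1/d)}bd)$.

Two limitations remain. A single heavy direction in the data, such as a mean of constant length, raises the width bound to $\widetilde O(N)$. Also, the saving $m^{\Theta(1/d)}$ is only a constant once $d\ge\log m$. This leads to the following question.

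> *How narrow can the network be when nothing is assumed about the inputs, and can it be trained in time $m^{1-\Omega(1)}bd$ per step in every dimension?*

Our contributions are as follows.

- SGD succeeds at width $\widetilde O(N^{1-1/c})$ for every distribution. For quadratics this is $\widetilde O(M/\epsilon)$ in place of $\widetilde O(M^2/\epsilon^2)$.
- For $d\ge N^{1/c}$ and $R^2\ge 2c$, the optimal width is $\min\{1+NR^2/d,\,N^{1-1/c}\}$ up to logarithmic factors.
- The exact SGD trajectory can be computed in amortized time $O(m^{1-0.6/c}bd)$ per step. When $d=O(\log m)$, the time is polylogarithmic in $m$.

### 1.1 Our Results

Examples $(x,y)$ are drawn from a distribution $\mathcal D$ with $x\in\mathbb S^{d-1}$. We write $\Sigma=\mathbb E[xx^\top]$.

**Definition 1.1 ($R$-bounded distribution [Dan20]).** For $1\le R\le\sqrt d$, we call $\mathcal D$ $R$-bounded if $\Sigma\preceq (R^2/d)I$. Every distribution is $\sqrt d$-bounded.

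**Definition 1.2 (Network and loss).** Let $\sigma_{b_0}(z)=\max\{0,z-b_0\}$. The network $2\mathsf{NN}(2m,b_0)$ computes
$$f(x)=a_0\theta+\frac1{\sqrt{2m}}\sum_{r=1}^{2m}a_r\,\sigma_{b_0}(\langle w_r,x\rangle).$$
SGD trains the vectors $w_r$ and the scalar $\theta$, while the $a_r$ stay fixed. The function $\mathrm{loss}(\hat y,y)\ge0$ is convex and $1$-Lipschitz in $\hat y$. We set $\mathcal L_{\mathcal D}(h)=\mathbb E\,\mathrm{loss}(h(x),y)$ and assume $\mathcal L_{\mathcal D}(0)<\infty$. For a class of predictors, $\mathcal L_{\mathcal D}$ denotes the infimum over the class.

Convex Lipschitz losses are also the ones analyzed in [Dan20, QSY23]. We use the output bias only for the constant term of the target.

**Definition 1.3 (Weights at initialization).** A *gate* is a triple $(u,\tau,\gamma)$ with $u\in\mathbb R^d$, $\tau>0$ and $\gamma\ge0$. Given $m$ gates and a scale $B>0$, set $\theta=0$, $a_0=B$, and
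$$w_r(0)=w_{m+r}(0)=b_0u_r/\tau_r,\qquad a_r=-a_{m+r}=B\sqrt m\,\gamma_r\qquad(r\in[m]).$$

**Definition 1.4 (Polynomials of bounded coefficient norm).**
$$\mathcal P_c^M=\Big\{\sum_{|\alpha|\le c}p_\alpha x^\alpha:\ \sum_{|\alpha|\le c} p_\alpha^2\le M^2\Big\}.$$

This class contains the even polynomials used as the benchmark in [Dan20, QSY23].

**Theorem 1.5 (Main theorem).** *Suppose we are given:*

- *a constant integer $c\ge2$, a dimension $d\ge2$, and $M,\epsilon>0$ with $N=M^2/\epsilon^2\ge2$;*
- *any threshold $b_0>0$ and any batch size $b$;*
- *an integer $0\le J\le\lceil\log_2k\rceil$, where $k=\min\{d,N^{1/c}\}$;*
- *sample access to $\mathcal D$, which is $R$-bounded if $J=0$ and arbitrary if $J\ge1$.*

*Then Algorithm 1 initializes $2\mathsf{NN}(2m,b_0)$ from $O(k)$ unlabeled samples in time $O(Nd)$ and runs $T=O((J+1)N)$ steps of SGD, with the following guarantees.*

- *The width satisfies*
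$$m=O(1+NR^2/d)\ \text{ if }J=0,\qquad m=O\Big(J\,k^{1/(2J)}\sqrt{Nk^{c-2}}\Big)\ \text{ if }J\ge1.$$
- *The returned network $h$ satisfies $\mathbb E\,\mathcal L_{\mathcal D}(h)\le\mathcal L_{\mathcal D}(\mathcal P_c^M)+\epsilon$.*
- *The expected amortized time per iteration is*
$$O\big(\min\{m^{1-0.6/c},\ d^{c-1}\log m\}\cdot bd\big).$$

*All hidden constants depend only on $c$.*

Since $\sqrt{Nk^{c-2}}\le N^{1-1/c}$, we obtain the following comparison, where $\delta>0$ is any constant.

| | Inputs | Width $m$ | Iterations | Time per iteration |
|---|---|---|---|---|
| [Dan20] | $R$-bounded | $\widetilde O(NR^2/d)$ | $O(N)$ | $O(mbd)$ |
| [QSY23] | $R$-bounded | $\widetilde O(NR^2/d)$ | $O(N)$ | $\widetilde O(m^{1-\Theta(1/d)}bd)$ |
| $J=0$ | $R$-bounded | $O(1+NR^2/d)$ | $O(N)$ | $O(m^{1-0.6/c}bd)$ |
| $J=\min\{\lceil1/\delta\rceil,\lceil\log_2k\rceil\}$ | arbitrary | $O(N^{1-1/c+\delta})$ | $O(N)$ | $O(m^{1-0.6/c}bd)$ |
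| $J=\lceil\log_2k\rceil$ | arbitrary | $O(N^{1-1/c}\log N)$ | $O(N\log N)$ | $O(m^{1-0.6/c}bd)$ |

The threshold $b_0=\sqrt{0.4\log(2m)}$ of [QSY23] is allowed. In fixed dimension, taking $J=1$ gives width $O(M/\epsilon)$ and time $O(b\log N)$ per step. A projected form of SGD attains the width of the last row in $O(N)$ iterations (Remark B.1).

**Theorem 1.6 (Width lower bound).** *Let $c,d,N,k$ be as above and let $2c\le R^2\le d$. There is an $R$-bounded distribution, labeled exactly by a homogeneous polynomial of degree $c$ in $\mathcal P_c^M$, with the following property. If a two-layer ReLU network $h$ with $m\ge1$ neurons and arbitrary weights and biases has $\mathbb E|h(x)-y|\le\epsilon$, then*
$$m=\Omega\big(\min\{NR^2/d,\ k^{c-1}\}/\log N\big).$$

The two theorems match up to logarithms when $d\ge N^{1/c}$. For smaller $d$ a gap remains.

Our initialization differs from the independent Gaussian one of [Dan20, QSY23], and for $J\ge1$ it depends on unlabeled data. Proposition 7.1 shows that the linearized model needs such dependence: with data-independent gates, width $\Omega(N)$ is required in high dimension.

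**Roadmap.** Section 2 explains the ideas, Section 3 fixes notation, and Section 4 discusses earlier work. Section 5 gives the algorithm and its learning guarantee. Section 6 bounds the width and the running time. Section 7 contains the lower bounds, and Section 8 concludes.

## 2 Technical Overview

For large $B$, the network trains like the linear model $\sum_r\gamma_r\mathbf 1[\langle u_r,x\rangle>\tau_r]\langle v_r,x\rangle$. To express a form of degree $c$, the gates must supply $c-1$ factors of $x$, and the trained vectors $v_r$ supply the last one. Daniely observed that the sampling variance is proportional to the second moment of this last factor.

A symmetric tensor lets us choose which factor is last. We split $x$ into its projection on the span of about $k$ samples and a residual. On average, the residual has second moment $O(1/k)$ in every direction. In each term that contains a residual factor, we assign that factor to $v_r$, so $O(N/k)$ gates suffice for these terms. The remaining terms involve only $O(k)$ variables, and $O(k^{c-1})$ directions represent them exactly. The two counts agree at $k=N^{1/c}$.

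There is one obstacle: a gate is a step function, whereas this representation needs powers. Placing $q$ stratified thresholds on a direction reduces the resulting variance by a factor $q^2$. With a single subspace this costs $\sqrt{Nk^{c-1}}$ gates, which is too many by a factor $\sqrt k$. We therefore use a chain of $J$ subspaces. Small subspaces get few directions with many thresholds, and large ones get many directions with few thresholds. Each term is assigned to the last level that it touches.

For the running time, the neurons that fire along one direction form a prefix of its sorted thresholds. They can be read and updated together in $O(d\log m)$ time, which handles small $d$. For large $d$, we draw $\min\{m,d\}$ samples ahead and carry out their sequential updates with a few fast matrix products. One of the two methods always saves a fixed power of $m$.

## 3 Preliminaries

**Notations.** We write $[n]=\{1,\dots,n\}$ and $s_+=\max\{s,0\}$. The norm $\|\cdot\|$ is Euclidean on vectors and Frobenius on tensors and linear maps. The letter $C$ denotes a constant that depends only on $c$ and may change between occurrences. We fix a subgradient $\mathrm{loss}'\in[-1,1]$ in the first argument.

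### 3.1 Model of Computation

We count operations on real numbers. Evaluating $\mathrm{loss}'$ or drawing a random scalar costs $O(1)$, and drawing an example costs $O(d)$. Two $n\times n$ matrices can be multiplied in $O(n^{3-\kappa})$ operations with $\kappa=0.628$ [ADV+25].

### 3.2 Linearized Training

Given $m$ gates, define
$$g_r(x)=\mathbf 1[\langle u_r,x\rangle>\tau_r],\qquad \Psi(x)=\big(1,\ \gamma_1g_1(x)x,\ \dots,\ \gamma_mg_m(x)x\big).$$
For $V=(v_0,v_1,\dots,v_m)\in\mathbb R\times(\mathbb R^d)^m$, let $F_V(x)=\langle V,\Psi(x)\rangle$. Linearized training starts at $V_0=0$ and, on a fresh batch $(x_i,y_i)_{i\in[b]}$, sets
$$V_{t+1}=V_t-\frac\eta b\sum_{i=1}^b\mathrm{loss}'(F_{V_t}(x_i),y_i)\,\Psi(x_i).\tag{1}$$

Fix the gates and any $V^*$. For $t$ uniform in $\{0,\dots,T-1\}$, the standard analysis of convex SGD [SB14, Chapter 14] gives
$$\mathbb E\,\mathcal L_{\mathcal D}(F_{V_t})\le\mathcal L_{\mathcal D}(F_{V^*})+\frac{\|V^*\|^2}{2\eta T}+\frac\eta2\,\mathbb E_x\|\Psi(x)\|^2.\tag{2}$$

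## 4 Related Work

**Width in the kernel regime.** Linearizing a network around its initialization goes back to [JGH18, COB19]. The closest results to ours are [Dan20] and [QSY23]. From [Dan20] we take the paired neurons, the large output scale, and the variance gain from the trained linear factor. Daniely notes that his network size is near optimal for $R=O(1)$, up to the dependence on $\epsilon$. Data-dependent initialization by leverage scores is studied in [LSS+20]. We know of no earlier width bound $N^{1-\Omega(1)}$ for $\mathcal P_c^M$ that holds for all distributions and dimensions.

**Approximation.** Stratified sampling was used to improve approximation rates of shallow networks in [Mak96, KB18]. For the classes considered there, the gain in the exponent vanishes as $d$ grows; see also [SX21]. Dimension-free low-rank approximations of polynomials appear in [Sch12, ERV22]. The use of codes for cubature is taken from [Kup06]. The smallness of the covariance outside the span of a sample is familiar from the Nyström method [RCR15]. Lemma 5.6 is a version in expectation without logarithms.

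**Sublinear iterations.** Half-space reporting was applied to shifted ReLU networks in [SYZ21] and carried over to SGD in [QSY23]. The correlation trees of [ALS+22] take $\widetilde O(m^{4/5}n^2d)$ time per step on a fixed set of $n$ points, after computing all $mn$ inner products. This gives no saving when every step uses fresh samples.

Our implementation uses Fenwick trees [Fen94] and the Gram-matrix unrolling of $s$-step SGD [DD20]. Combining lookahead with fast matrix multiplication is a known idea in dynamic algorithms [SM10]. The matrix multiplication exponent $9/4$ announced in [OAI26] would improve our constant $0.6$, but we do not use it.

## 5 Proof of Correctness

The algorithm uses a random family of gates $\mathrm{Block}(U,\beta)$, defined in Section 5.1. Below, $C_0\ge2$ and $C_1\ge1$ are sufficiently large constants depending only on $c$.

**Algorithm 1 (SGD from a multilevel initialization).**

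1. If $J=0$, set $U_1=\mathbb R^d$ and $\beta_1=\max\{1,C_0NR^2/d\}$. Otherwise:
   - Put $k_\ell=2^{\lfloor \ell\lceil\log_2k\rceil/J\rfloor}$ for $0\le\ell\le J$, and draw unlabeled samples $z_1,\dots,z_{2k_J}$.
   - For $0\le\ell\le J$, draw $n_\ell$ uniformly from $\{k_\ell-1,\dots,2k_\ell-2\}$ and set $U_\ell=\mathrm{span}(z_1,\dots,z_{n_\ell})$.
   - Set $U_{J+1}=\mathbb R^d$, and $\beta_\ell=C_0N/k_{\ell-1}$ for $\ell\in[J+1]$.
2. Independently for each $\ell\in[J+1]$, draw the gates $\mathrm{Block}(U_\ell,\beta_\ell)$.
3. Draw $u\sim\mathcal N(0,I_d)$ and add the two *linear gates* $(\pm u,\ \epsilon/(8M),\ 1)$.
4. Let $m$ be the largest number of gates that steps 1–3 can produce. Pad to $m$ gates with copies of $(0,1,0)$. Initialize by Definition 1.3, with $B$ from Lemma 5.2.
5. Put $T=\lceil C_1(J+1)N\rceil$ and $\eta=M/\sqrt{(J+1)T}$. Draw $t$ uniformly from $\{0,\dots,T-1\}$. Run $t$ steps of SGD with step size $\eta/B^2$ on the average loss of fresh batches of size $b$, and return the network.

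For $J\ge1$ we have
$$k_0=1,\qquad k\le k_J<2k,\qquad 2\le k_\ell/k_{\ell-1}\le4k^{1/J}.\tag{3}$$
In particular, the ranges of the $n_\ell$ are disjoint and increasing, and all $\beta_\ell\ge1$.

With $U_0=\{0\}$, the subspaces are nested for every $J\ge0$. Let $P_\ell$ be the orthogonal projection onto $U_\ell$, and let $Q_\ell=P_\ell-P_{\ell-1}$. The $Q_\ell$ are mutually orthogonal projections that sum to $I$.

**Theorem 5.1 (Learning guarantee).** *The output of Algorithm 1 satisfies $\mathbb E\,\mathcal L_{\mathcal D}(h)\le\mathcal L_{\mathcal D}(\mathcal P_c^M)+\epsilon$.*

We first reduce to linearized training. Call $x$ *$\mu$-safe* if $|\langle u_r,x\rangle/\tau_r-1|>\mu$ for all $r\in[m]$. The next lemma is proved in Section B.1.

**Lemma 5.2 (Network training and linearized training).** *Set*
$$\Gamma^2=3+(J+1)(1+c\sqrt d)^{2c},\qquad \mu=\frac{\min\{1/m,\ \epsilon/(8T\eta\Gamma^2)\}}{m(Tb+1)},\qquad B=\frac{T\eta\Gamma}{b_0\mu}.$$
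*Run Algorithm 1 and recursion (1) with the same gates and batches. Then:*

- *with probability at least $1-1/m$, all training points are $\mu$-safe;*
- *as long as all training points so far are $\mu$-safe, the iterates satisfy*
$$\theta=\frac{v_0}B,\qquad w_r=w_r(0)+\frac{v_r}{\sqrt2B},\qquad w_{m+r}=w_r(0)-\frac{v_r}{\sqrt2B};\tag{4}$$
- $|\mathbb E\,\mathcal L_{\mathcal D}(h)-\mathbb E\,\mathcal L_{\mathcal D}(F_{V_t})|\le\epsilon/4$.

The main step is the following approximation theorem, proved in Section B.4.

**Theorem 5.3 (Approximation).** *For every $p\in\mathcal P_c^M$ there is a vector $V^*$, determined by $p$ and the initialization, such that*
$$\mathbb E|F_{V^*}(x)-p(x)|\le\epsilon/4,\qquad\mathbb E\|V^*\|^2\le CM^2,\qquad\mathbb E\|\Psi(x)\|^2\le C(J+1).$$
*The expectations are over the initialization and an independent input $x$.*

*Proof of Theorem 5.1.* Fix $p\in\mathcal P_c^M$. Apply (2) conditionally on the initialization, and then average. Theorem 5.3 and the Lipschitz property give
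$$\mathbb E\,\mathcal L_{\mathcal D}(F_{V_t})\le\mathcal L_{\mathcal D}(p)+\epsilon/4+CM\sqrt{(J+1)/T}.$$
The last term is at most $\epsilon/2$ when $C_1$ is large. Lemma 5.2 adds $\epsilon/4$. Taking the infimum over $p$ finishes the proof. ∎

### 5.1 Blocks of Gates

**Definition 5.4 (Block).** Let $\beta\ge1$, and let $U\subseteq\mathbb R^d$ have orthonormal basis $e_1,\dots,e_n$ with $n\ge1$. A sign array $\zeta\in\{\pm1\}^{(c-1)\times n}$ defines
$$u^{(a)}=\sum_{i=1}^n\zeta_{a,i}e_i,\qquad u=\sum_{a=1}^{c-1}u^{(a)},\qquad H_j=\frac1{j!}\,u^{(1)}\otimes\dots\otimes u^{(j)}\quad(j\in[c-1]).$$
Choose $K$ sign arrays and an integer $q$ as follows.

- **Case I: $n^{c-1}\ge\beta$.** Take $K=\lceil\beta\rceil$ independent uniform arrays, and set $q=1$.
- **Case II: $n^{c-1}<\beta$.** Take a $2(c-1)$-wise independent list of $K=O(n^{c-1})$ arrays that is closed under negation (Lemma A.2). Multiply all of them entrywise by one uniformly random array. Set $q=\lceil\sqrt{\beta/K}\rceil$.

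Write $u_\nu$ and $H_{\nu,j}$ for the objects defined by the $\nu$-th array. Let $\rho(\alpha)=\alpha/(1-\alpha)$, and draw $\xi_1,\dots,\xi_K$ independently and uniformly from $(0,1)$. Then $\mathrm{Block}(U,\beta)$ consists of the gates $(u_\nu,\tau_{\nu,i},\gamma_{\nu,i})$ for $\nu\in[K]$ and $i\in[q]$, where
$$\tau_{\nu,i}=\rho\Big(\frac{i-\xi_\nu}q\Big),\qquad\gamma_{\nu,i}=\frac{(1+\tau_{\nu,i})^c}{\sqrt{Kq}}\ \mathbf 1[\tau_{\nu,i}<c\sqrt d].$$

Since $\|u_\nu\|\le c\sqrt d$, the last indicator affects only gates that never fire on the sphere. In both cases each array is marginally uniform, and
$$Kq^2\ge\beta,\qquad K=O(\min\{\beta,n^{c-1}\}),\qquad Kq=O\Big(\sqrt{\beta\min\{\beta,n^{c-1}\}}\Big).\tag{5}$$

Theorem 5.3 rests on two lemmas, proved in Sections B.2 and B.3.

**Lemma 5.5 (One block).** *Let $P$ be the projection onto $U$, and let $G_j:(\mathbb R^d)^{\otimes j}\to\mathbb R^d$, $j\in[c-1]$, be fixed linear maps. There are vectors $v_r\in\sum_j\mathrm{range}(G_j)$, one for each gate of $\mathrm{Block}(U,\beta)$, such that the following holds for every unit vector $x$. With $\widehat F(x)=\sum_r\gamma_rg_r(x)\langle v_r,x\rangle$,*

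1. $\mathbb E\,\widehat F(x)=\sum_j\langle G_j(Px)^{\otimes j},x\rangle$;
2. $\mathrm{Var}\,\widehat F(x)\le C\beta^{-1}\sum_j\|G_j^\top x\|^2$;
3. $\mathbb E\sum_r\|v_r\|^2\le C\sum_j\|G_j\|^2$;
4. $\mathbb E\sum_r\gamma_r^2g_r(x)\le C$.

**Lemma 5.6 (Second moments of the levels).** *The subspaces of Algorithm 1 satisfy*
$$\sum_{\ell=1}^{J+1}\beta_\ell^{-1}\,\mathbb E[Q_\ell\Sigma Q_\ell]\preceq\frac4{C_0N}\,I.$$

## 6 Proof of Running Time

We first count the gates and directions. We then describe a data structure for the gates of one direction, and finally bound the cost of an iteration.

### 6.1 Network Size

**Lemma 6.1.** *The width $m$ satisfies the bounds of Theorem 1.5, and also $m=O(N)$. The gates use $O(d^{c-1})$ directions. Initialization takes $O(Nd)$ time.*

*Proof.* By (5), block $\ell$ has $O(\beta_\ell)$ gates. This proves the width bound for $J=0$. It also gives $m=O(N)$ for every $J$, because the $\beta_\ell$ decrease geometrically.

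Let $J\ge1$. For $\ell\le J$ we have $\dim U_\ell<2k_\ell$. By (3) and (5), the number of gates in block $\ell$ is
$$O\Big(\sqrt{Nk_\ell^{c-1}/k_{\ell-1}}\Big)=O\Big(k^{1/(2J)}\sqrt{Nk^{c-2}}\Big).$$
The definition of $k$ gives $\min\{N/k,d^{c-1}\}=k^{c-1}$. So the last block has $O(\sqrt{(N/k)k^{c-1}})=O(\sqrt{Nk^{c-2}})$ gates. Summing over the blocks proves the width bound.

The number of directions is $O(d^{c-1}+\sum_{\ell=1}^Jk_\ell^{c-1})=O(d^{c-1})$.

Gram–Schmidt on the unlabeled samples costs $O(k^2d)$. Forming the directions of the first $J$ blocks costs $O(\sum_\ell k_\ell^cd)=O(k^cd)$. The last block uses the standard basis, so it and all remaining work cost $O(md)$. Each of these terms is $O(Nd)$. ∎

### 6.2 Data Structure for Activated Neurons

**Lemma 6.2.** *Consider $q$ gates with a common direction $u$ and thresholds $\tau_1<\dots<\tau_q$. Starting from $v_1=\dots=v_q=0$, each of the following operations can be supported in $O(d\log(2q))$ time:*

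- *given $x$, return $\sum_i\gamma_ig_i(x)v_i$ and decide whether $x$ is $\mu$-safe for these gates;*
- *given $x$ and $z\in\mathbb R^d$, add $\gamma_ig_i(x)z$ to every $v_i$.*

*Setting up the structure and listing all the $v_i$ each take $O(qd)$ time.*

*Proof.* The gates that fire on $x$ form a prefix $[i_0]$, found by binary search for $\langle u,x\rangle$. Safety needs to be checked only at the adjacent thresholds.

Let $Z_i$ be the sum of the vectors $z$ over past updates whose prefix was exactly $[i]$, and let $\Phi_i=\sum_{i'\le i}\gamma_{i'}^2$. Then $v_i=\gamma_i\sum_{i'\ge i}Z_{i'}$, and therefore
$$\sum_{i\le i_0}\gamma_iv_i=\sum_{i\le i_0}\Phi_iZ_i+\Phi_{i_0}\sum_{i>i_0}Z_i.$$
Keep Fenwick trees for the sequences $(Z_i)$ and $(\Phi_iZ_i)$, together with a plain copy of $(Z_i)$. An update changes at most one entry of each, and a query reads two range sums. One pass of suffix sums lists the $v_i$. ∎

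### 6.3 Cost per Iteration

**Lemma 6.3.** *The SGD steps of Algorithm 1 can be carried out exactly in expected total time*
$$O\big(Tbd\cdot\min\{d^{c-1}\log m,\ m/\min\{m,d\}^{\kappa}\}\big).$$
*This is $O(Tbd\cdot m^{1-0.6/c})$ for every $d$.*

The proof is in Section B.5. Theorem 1.5 follows from Theorem 5.1 and Lemmas 6.1 and 6.3.

## 7 Lower Bounds

The proof of Theorem 1.6 counts sign patterns, as in classical lower bounds for memorization [Bau88].

*Proof of Theorem 1.6.* Set
$$n=\max\{\lceil d/R^2\rceil,\lfloor k/c\rfloor\},\qquad\Delta=\min\{n^{c-1},\lfloor N/(16c^cn)\rfloor\},\qquad S=n\Delta.$$
Since $2c\le R^2\le d$, we have $cn\le d$. Moreover $n=\Theta(\max\{d/R^2,k\})$ and $N/k\ge k^{c-1}$. If $\Delta=0$, then $\min\{NR^2/d,k^{c-1}\}=O(1)$ and there is nothing to prove. Otherwise $\Delta=\Omega(\min\{NR^2/d,k^{c-1}\})$.

*The inputs.* Index $cn$ coordinates of $\mathbb R^d$ by $[c]\times\mathbb Z_n$. Choose $\Delta$ distinct tuples $(\delta_2,\dots,\delta_c)\in\mathbb Z_n^{c-1}$. Let $\mathcal E$ be the set of the $S$ tuples $(i,i+\delta_2,\dots,i+\delta_c)$ with $i\in\mathbb Z_n$. The input is
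$$x^\iota=c^{-1/2}\sum_{a=1}^ce_{a,\iota_a},\qquad\iota\text{ uniform in }\mathcal E.$$
Each $\iota_a$ is uniform in $\mathbb Z_n$. By Cauchy–Schwarz, $\mathbb E\langle u,x^\iota\rangle^2\le\mathbb E\sum_au_{a,\iota_a}^2\le\|u\|^2/n$. Hence the distribution is $R$-bounded.

*The labels.* For $\chi\in\{\pm1\}^{\mathcal E}$, put
$$p_\chi(x)=4\epsilon c^{c/2}\sum_{\iota\in\mathcal E}\chi_\iota\prod_{a=1}^cx_{a,\iota_a}.$$
Its squared coefficient norm is $16\epsilon^2c^cS\le M^2$, and $p_\chi(x^\iota)=4\epsilon\chi_\iota$. So a network with $\mathbb E|h-p_\chi|\le\epsilon$ agrees in sign with $\chi$ on at least $3S/4$ points.

*Counting.* By Sauer's lemma, affine threshold functions on $S$ points of $\mathbb R^{n'}$ produce at most $(S+1)^{n'+1}$ patterns. Thus $m$ neurons have at most $(S+1)^{m(cn+1)}$ joint activation patterns on our inputs. Given such a pattern, the network is an affine function of $m(cn+1)$ fixed features. Networks of width at most $m$ therefore produce at most
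$$(S+1)^{2m(cn+1)+1}\le(S+1)^{4mcn}$$
patterns $(\mathbf 1[h(x^\iota)>0])_\iota$.

By Hoeffding's inequality, a uniform $\chi$ agrees with a fixed pattern on at least $3S/4$ points with probability at most $e^{-S/8}$. Hence some $\chi$ rules out every width $m<\Delta/(32c\ln(S+1))$. Since $S\le N$, the theorem follows. ∎

The next statement, proved in Section B.6, shows that data-independent gates cannot give our width in the linearized model.

**Proposition 7.1 (Data-independent gates).** *Fix $m\ge1$ and $M,\Lambda>0$, and let $d$ be sufficiently large in terms of these. Let $g_1,\dots,g_m$ be indicators of half-spaces of $\mathbb R^d$, drawn from any joint law. There is a distribution, depending only on that law and labeled by an even polynomial in $\mathcal P_2^M$, such that*
$$\mathbb E_g\ \inf_{v_0\in\mathbb R,\ \|v_1\|,\dots,\|v_m\|\le\Lambda}\ \mathbb E_{x,y}\Big|v_0+\sum_{r=1}^mg_r(x)\langle v_r,x\rangle-y\Big|=\Omega(M/\sqrt m).$$
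*The hidden constant is absolute.*

## 8 Conclusion

For polynomials of degree $c$ and unrestricted inputs in high dimension, the optimal width of a two-layer ReLU network is $(M/\epsilon)^{2-2/c}$ up to logarithms. SGD attains this width from an inexpensive initialization, and its steps can be computed in time truly sublinear in the width.

Two questions remain open. For $d<N^{1/c}$, our distribution-free bounds on the width are $\widetilde\Omega(d^{c-1})$ and $\widetilde O(\sqrt{Nd^{c-2}})$, which do not match. In high dimension, our time bound is amortized and draws samples in advance. We do not know how to achieve it when examples must be processed one at a time.

# Appendix

**Roadmap.** Section A states the probabilistic tools that we cite. Section B contains the deferred proofs.

## A Probabilistic Tools

**Lemma A.1 (Hypercontractivity [OD14, Chapter 9]).** *If $X$ is a polynomial of degree at most $j$ in independent uniform signs and $r\ge2$, then $(\mathbb E|X|^r)^{1/r}\le(r-1)^{j/2}(\mathbb EX^2)^{1/2}$.*

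**Lemma A.2 (Limited independence [ABI86]).** *Fix $j\ge1$. In time $O(n^{j+1})$ one can construct a list of $O(n^j)$ vectors in $\{\pm1\}^n$ such that any set of at most $2j$ coordinates of a uniformly chosen member is uniformly distributed.*

This property is preserved when we append the negative of every member, and when we multiply all members entrywise by a fixed sign vector.

**Lemma A.3 (Coordinates of the sphere [DF87]).** *Fix $m$. As $n\to\infty$, the first $m$ coordinates of a uniform point of $\sqrt n\,\mathbb S^{n-1}$ converge to $\mathcal N(0,I_m)$ in total variation.*

## B Missing Proofs

### B.1 Proof of Lemma 5.2

*Safety.* Fix a unit vector $x$, and note that $\mu\le1/2$. Consider one direction $u_\nu$ of a block, and condition on everything except $\xi_\nu$. Put $s=\langle u_\nu,x\rangle$.

If $s\le0$, no gate of this direction violates safety. If $s>0$, a violation requires a threshold in $[s/(1+\mu),\,s/(1-\mu)]$. Since $(1+\tau)^2\ge4\tau$, the preimage of this interval under $\rho$ has length
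$$\int_{s/(1+\mu)}^{s/(1-\mu)}\frac{d\tau}{(1+\tau)^2}\le\frac14\ln\frac{1+\mu}{1-\mu}\le\mu.$$
So the expected number of violations among the $q$ gates of this direction is at most $q\mu$.

A linear gate has $\tau\le1$ and violates safety with probability at most $2\mu\tau/\sqrt{2\pi}\le\mu$. Padding gates never violate it. Hence $x$ is unsafe with probability at most $m\mu$.

Let $\mathcal G$ be the event that all $Tb$ training points and one independent test point are safe. These points are independent of the gates, so
$$\Pr[\mathcal G^c]\le(Tb+1)m\mu=\min\{1/m,\ \epsilon/(8T\eta\Gamma^2)\}.$$

*Equality of the iterates.* By Definition 5.4, $1+\sum_r\gamma_r^2\le\Gamma^2$. The network is
$$f(x)=B\theta+\frac B{\sqrt2}\sum_{r=1}^m\gamma_r\big(\sigma_{b_0}(\langle w_r,x\rangle)-\sigma_{b_0}(\langle w_{m+r},x\rangle)\big).$$
On every run, each of $w_r$ and $w_{m+r}$ stays within distance $T\eta\gamma_r/(\sqrt2B)<b_0\mu$ of $w_r(0)$. At a safe point, $|\langle w_r(0),x\rangle-b_0|>b_0\mu$. So at all times both neurons fire at such a point exactly when $g_r(x)=1$.

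Suppose (4) holds and $x$ is safe. Then $f(x)=F_V(x)$. The derivatives of $f(x)$ with respect to $\theta$, $w_r$ and $w_{m+r}$ are $B$, $B\gamma_rg_r(x)x/\sqrt2$ and $-B\gamma_rg_r(x)x/\sqrt2$. Comparing a step of size $\eta/B^2$ with (1) shows that (4) is preserved on a safe batch. It holds initially, so the second claim follows by induction.

*Comparison of the losses.* On $\mathcal G$, the two predictors agree at the test point. On every run, the movement bound and $|B\theta|\le T\eta$ give
$$|f(x)|\le T\eta\Big(1+\sum_r\gamma_r^2\Big)\le T\eta\Gamma^2.$$
Likewise $\|\Psi\|\le\Gamma$ gives $|F_{V_t}(x)|\le T\eta\Gamma^2$. The expected losses therefore differ by at most $2T\eta\Gamma^2\Pr[\mathcal G^c]\le\epsilon/4$. ∎

### B.2 Proof of Lemma 5.5

*Step 1: one random array.* Let $\zeta$ be uniform and put $s=\langle u,x\rangle$. The variable $s$ is linear in the signs, with $\mathbb Es^2\le c$. For any tensor $Y$, the variable $\langle Y,H_j\rangle$ is multilinear of degree $j$, with $\mathbb E\langle Y,H_j\rangle^2\le\|Y\|^2$. Lemma A.1 and Cauchy–Schwarz give
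$$\mathbb E(1+|s|)^{2c}\le C,\qquad\mathbb E\big[(1+|s|)^{2c}\langle Y,H_j\rangle^2\big]\le C\|Y\|^2.\tag{6}$$

Expand $s^j=(\sum_a\langle u^{(a)},x\rangle)^j$. A term contributes to $\mathbb E[H_js^j]$ only if it contains each of $u^{(1)},\dots,u^{(j)}$. There are $j!$ such terms, and $\mathbb E[u^{(a)}\langle u^{(a)},x\rangle]=Px$. Thus $\mathbb E[H_js^j]=(Px)^{\otimes j}$.

Negating $\zeta$ preserves $H_js^j$ and negates $s$. Hence
$$2\,\mathbb E[H_js_+^j]=(Px)^{\otimes j}.\tag{7}$$
The entries of $H_js^j$ have degree at most $2(c-1)$ in $\zeta$, and the list in Case II is closed under negation. So (7) also holds exactly when the expectation is replaced by the average over that list.

*Step 2: one direction.* Let $\phi_j(\tau)=j\tau^{j-1}(1+\tau)^2$. For $j\in[c-1]$, this function is nondecreasing on $[0,\infty)$ and at most $c(1+\tau)^c$. Since $\rho'=(1+\rho)^2$,
$$\int_0^1\phi_j(\rho(\alpha))\,\mathbf 1[\rho(\alpha)<s]\,d\alpha=s_+^j.$$
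Put $s_\nu=\langle u_\nu,x\rangle$ and
$$X_{\nu,j}=\frac1q\sum_{i=1}^q\phi_j(\tau_{\nu,i})\,\mathbf 1[\tau_{\nu,i}<s_\nu].$$
This is a Riemann sum for the integral at $s=s_\nu$, with a marginally uniform point in each of $q$ equal cells. The integrand has total variation at most $2\phi_j(|s_\nu|)$. Therefore
$$\mathbb E_{\xi_\nu}X_{\nu,j}=(s_\nu)_+^j,\qquad|X_{\nu,j}-(s_\nu)_+^j|\le\frac{2c}q(1+|s_\nu|)^c.\tag{8}$$

*Step 3: the vectors.* Define
$$v_{\nu,i}=\frac2{\sqrt{Kq}}\sum_{j=1}^{c-1}\frac{\phi_j(\tau_{\nu,i})}{(1+\tau_{\nu,i})^c}\,G_jH_{\nu,j}.$$
Applying $\mathbb E\langle Y,H_j\rangle^2\le\|Y\|^2$ to the rows of $G_j$ gives $\mathbb E\|G_jH_{\nu,j}\|^2\le\|G_j\|^2$. This proves part 3.

A gate that fires has $\tau_{\nu,i}<s_\nu$. So $\sum_r\gamma_r^2g_r(x)\le K^{-1}\sum_\nu(1+|s_\nu|)^{2c}$, and part 4 follows from (6).

*Step 4: mean and variance.* By construction,
$$\widehat F(x)=\frac2K\sum_{\nu,j}X_{\nu,j}\langle H_{\nu,j},G_j^\top x\rangle.$$
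By (8), its mean conditional on the arrays is
$$\overline F(x)=\frac2K\sum_{\nu,j}(s_\nu)_+^j\langle H_{\nu,j},G_j^\top x\rangle.$$
Part 1 now follows from (7). Because the $\xi_\nu$ are independent, (8), (6) and (5) give
$$\mathbb E\big(\widehat F(x)-\overline F(x)\big)^2\le\frac C{Kq^2}\sum_j\|G_j^\top x\|^2\le\frac C\beta\sum_j\|G_j^\top x\|^2.$$

It remains to bound $\mathrm{Var}\,\overline F(x)$. In Case II it is zero by Step 1. In Case I, $\overline F(x)$ is an average of $K\ge\beta$ independent terms, each with second moment at most $C\sum_j\|G_j^\top x\|^2$ by (6). The law of total variance gives part 2. ∎

### B.3 Proof of Lemma 5.6

For $J=0$ we have $Q_1=I$, and the claim follows from $\Sigma\preceq(R^2/d)I$.

Let $J\ge1$. Let $\Pi_i$ be the projection onto $\mathrm{span}(z_1,\dots,z_i)$, and put $\bar z_i=(I-\Pi_i)z_{i+1}$ for $0\le i<2k_J$. These Gram–Schmidt residuals are mutually orthogonal and have norm at most $1$. Hence $\sum_i\bar z_i\bar z_i^\top\preceq I$.

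Since $z_{i+1}$ is independent of $\Pi_i$, we have $\mathbb E[\bar z_i\bar z_i^\top]=\mathbb E[(I-\Pi_i)\Sigma(I-\Pi_i)]$. Write $\Sigma_\ell=\mathbb E[(I-P_\ell)\Sigma(I-P_\ell)]$. The ranges of the $n_\ell$ are disjoint, and the $\ell$-th has $k_\ell$ elements. Therefore
$$\sum_{\ell=0}^Jk_\ell\Sigma_\ell=\sum_{\ell=0}^J\ \sum_{i=k_\ell-1}^{2k_\ell-2}\mathbb E[\bar z_i\bar z_i^\top]\preceq I.$$

From $Q_\ell=(I-P_{\ell-1})-(I-P_\ell)$ we get $\mathbb E[Q_\ell\Sigma Q_\ell]\preceq2\Sigma_{\ell-1}+2\Sigma_\ell$. Since $\Sigma_{J+1}=0$ and the $k_\ell$ increase,
$$\sum_{\ell=1}^{J+1}k_{\ell-1}\mathbb E[Q_\ell\Sigma Q_\ell]\preceq4I.$$
Dividing by $C_0N$ proves the lemma. ∎

### B.4 Proof of Theorem 5.3

*Decomposition.* Write $p(x)=\sum_{j=0}^c\langle A_j,x^{\otimes j}\rangle$ with symmetric tensors $A_j$. Symmetrization spreads each coefficient evenly over its entries, so $\sum_j\|A_j\|^2\le M^2$. For $j\in[c-1]$, view $A_{j+1}$ as a linear map $(\mathbb R^d)^{\otimes j}\to\mathbb R^d$.

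Let $z=P_\ell x$ and $z'=P_{\ell-1}x$. Replace the factors $z$ by $z'$ one at a time. By symmetry of $A_{j+1}$, the difference can always be moved to the last position:
$$\langle A_{j+1},z^{\otimes(j+1)}\rangle-\langle A_{j+1},z'^{\otimes(j+1)}\rangle=\sum_{i=0}^j\big\langle A_{j+1}(z'^{\otimes i}\otimes z^{\otimes(j-i)}),\,z-z'\big\rangle.$$
Since $z'=P_{\ell-1}z$ and $z-z'=Q_\ell x$, the right side equals $\langle G_{\ell,j}z^{\otimes j},x\rangle$, where
$$G_{\ell,j}=Q_\ell A_{j+1}\sum_{i=0}^jP_{\ell-1}^{\otimes i}\otimes I^{\otimes(j-i)}.$$
Summing over $\ell$ and $j$ gives
$$p(x)=A_0+\langle A_1,x\rangle+\sum_{\ell=1}^{J+1}p_\ell(x),\qquad p_\ell(x)=\sum_{j=1}^{c-1}\langle G_{\ell,j}(P_\ell x)^{\otimes j},x\rangle.$$

The sum of projections in $G_{\ell,j}$ has operator norm at most $c$. Hence
$$\|G_{\ell,j}^\top x\|\le c\|A_{j+1}^\top Q_\ell x\|,\qquad\sum_\ell\|G_{\ell,j}\|^2\le c^2\sum_\ell\|Q_\ell A_{j+1}\|^2=c^2\|A_{j+1}\|^2.\tag{9}$$

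*The comparator.* Condition on the subspaces. On block $\ell$, take the vectors that Lemma 5.5 provides for the maps $G_{\ell,j}$, and call the resulting function $\widehat F_\ell$. Assign the vector $A_1$ to both linear gates and $0$ to the padding gates, and set $v_0=A_0$. This defines $V^*$.

Part 3 of Lemma 5.5 and (9) give $\mathbb E\|V^*\|^2\le CM^2$. Part 4 gives $\mathbb E\|\Psi(x)\|^2\le C(J+1)$.

*The error.* Given $x$ and the subspaces, the errors $\widehat F_\ell(x)-p_\ell(x)$ are independent, and they have mean zero by part 1 of Lemma 5.5. By part 2, (9) and Lemma 5.6,
$$\mathbb E\Big(\sum_\ell\big(\widehat F_\ell(x)-p_\ell(x)\big)\Big)^2\le C\sum_j\mathrm{tr}\Big(A_{j+1}^\top\Big(\sum_\ell\beta_\ell^{-1}\mathbb E[Q_\ell\Sigma Q_\ell]\Big)A_{j+1}\Big)\le\frac{4CM^2}{C_0N}.$$
Here $C$ does not depend on $C_0$. So the bound is at most $(\epsilon/8)^2$ when $C_0$ is large.

The two linear gates contribute exactly $\langle A_1,x\rangle$, unless $|\langle u,x\rangle|\le\epsilon/(8M)$, in which case they contribute zero. That event has probability at most $\epsilon/(8M)$, and $|\langle A_1,x\rangle|\le M$. The total expected absolute error is therefore at most $\epsilon/8+\epsilon/8$. ∎

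**Remark B.1 (Removing the factor $J+1$ from $T$).** Suppose the update of each neuron of block $\ell$ is multiplied by $Q_\ell$. The features of that block become $\gamma_rg_r(x)Q_\ell x$. The comparator on that block lies in the range of $Q_\ell$, so $F_{V^*}$ is unchanged. Now
$$\mathbb E\|\Psi(x)\|^2\le2+C\,\mathbb E\sum_\ell\|Q_\ell x\|^2=O(1).$$
The proof of Lemma 5.2 still applies, since projecting an update does not lengthen it. By (2) with $\eta=M/\sqrt T$, this variant reaches excess loss $\epsilon$ with $T=O(N)$ for every $J$.

### B.5 Proof of Lemma 6.3

We run recursion (1) and check every sample for safety before using it. If an unsafe sample appears, we recover the current weights from (4) and finish with ordinary dense SGD. By Lemma 5.2, the result is always the exact SGD iterate, and the fallback adds expected time $\frac1m\cdot O(Tbmd)=O(Tbd)$. Writing out the final weights costs $O(md)=O(Td)$. It remains to implement (1), which we do in two ways.

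*Method 1.* Use Lemma 6.2 for each direction. A prediction takes one query per direction. Once all predictions of a batch are known, each sample causes one update per direction. There are $O(d^{c-1})$ directions by Lemma 6.1, so an iteration costs $O(bd^c\log m)$.

*Method 2.* Let $n=\min\{m,d\}$. Cutting matrices into $n\times n$ pieces shows that a product whose three dimensions are at most $m$, $d$ and $n$, in any order, costs $O(mdn^{1-\kappa})$.

Suppose first that $b\le n$. Draw a group of at most $\lfloor n/b\rfloor$ consecutive batches, and let the columns of $X$ be their inputs. Let $V$ be the iterate at the start of the group.

1. Compute $[u_1\cdots u_m]^\top X$. This gives the safety checks and the matrix $E$ with entries $E_{r,i}=\gamma_rg_r(x_i)$.
2. Compute $[v_1\cdots v_m]^\top X$. Together with $E$, this gives all values $F_V(x_i)$ in $O(mn)$ further operations.
3. Compute $E^\top E$ and $X^\top X$. These give $\langle\Psi(x_{i'}),\Psi(x_i)\rangle=1+(E^\top E)_{i',i}(X^\top X)_{i',i}$.
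4. Go through the batches in order. By (1), the prediction for sample $i$ is
$$\hat y_i=F_V(x_i)-\frac\eta b\sum_{i'}\lambda_{i'}\langle\Psi(x_{i'}),\Psi(x_i)\rangle,\qquad\lambda_{i'}=\mathrm{loss}'(\hat y_{i'},y_{i'}),$$
where $i'$ ranges over the earlier batches of the group. This step costs $O(n^2)$.
5. Subtract $\frac\eta bX\,\mathrm{diag}(\lambda)E^\top$ from $[v_1\cdots v_m]$, and subtract $\frac\eta b\sum_i\lambda_i$ from $v_0$.

A group costs $O(mdn^{1-\kappa})$. If $b>n$, split each batch into $\lceil b/n\rceil$ groups of at most $n$ samples. Apply steps 1 and 2 to all of them, evaluate the derivatives, and then apply step 5 to each.

Since $n\le m=O(T)$, there are $O(Tb/n)$ groups in either case. The total cost is $O(Tbd\cdot m/n^\kappa)$.

*Choosing the method.* Put $\vartheta=\kappa/(c-1+\kappa)$.

- If $d\le m^{1/(c-1+\kappa)}$, then $d^{c-1}\le m^{1-\vartheta}$.
- Otherwise $n\ge m^{1/(c-1+\kappa)}$, so $m/n^\kappa\le m^{1-\vartheta}$.

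The cheaper method therefore costs $O(Tbd\cdot m^{1-\vartheta}\log m)$. Since $\vartheta>0.628/c$, this is $O(Tbd\cdot m^{1-0.6/c})$. ∎

### B.6 Proof of Proposition 7.1

Let $\delta=\delta_0/\sqrt m$ for a small absolute constant $\delta_0$, and put $t_1=1/2$ and $t_2=1/2+\delta$. For a unit vector $e$, define a distribution as follows. Draw $t$ uniformly from $\{0,t_1,t_2\}$ and $z$ uniformly from the unit sphere of $e^\perp$, and set
$$x=te+\sqrt{1-t^2}\,z,\qquad y=\tfrac M2\langle e,x\rangle^2=\tfrac M2t^2.$$
The polynomial $\langle e,x\rangle^2$ has coefficient norm at most $\sqrt2$, so the label polynomial lies in $\mathcal P_2^M$. By Fubini's theorem, it suffices to prove the bound for fixed gates, on average over a uniform $e$.

Let $W\in\mathbb R^{m\times d}$ have orthonormal rows whose span contains the normals of the gates. The gates are then functions of $Wx$. By Markov's inequality, $d\|We\|^2\le4m$ with probability at least $3/4$. Fix such an $e$.

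The vector $Wz$ has the law of $(I_m-Wee^\top W^\top)^{1/2}z'$, where $z'$ consists of $m$ coordinates of a uniform point of $\mathbb S^{d-2}$. By Lemma A.3, the law of $\sqrt d\,Wx$ given $t$ is within total variation $o(1)$ of
$$\mathcal N\big(t\sqrt d\,We,\ (1-t^2)I_m\big)$$
as $d\to\infty$, uniformly in $W$ and such $e$.

The Kullback–Leibler divergence between these Gaussians at $t_1$ and $t_2$ is $O(m\delta^2)=O(\delta_0^2)$. By Pinsker's inequality, for small $\delta_0$ and large $d$, the laws of $Wx$ given $t_1$ and given $t_2$ are within total variation $1/2$.

Now fix any admissible $v_0,\dots,v_m$, and put $\varphi=\sum_rg_r(x)\langle v_r,e\rangle$, a function of $Wx$. The predictor differs from $v_0+t\varphi$ by at most $m\Lambda/\sqrt{d-1}=o(1)$ in expected absolute value. Three times the loss of $v_0+t\varphi$ equals
$$|v_0|+\sum_{i=1}^2\mathbb E\Big[\big|v_0+t_i\varphi-\tfrac M2t_i^2\big|\ \Big|\ t=t_i\Big].$$
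By the triangle inequality and $t_i\ge1/2$, this is at least
$$\frac14\sum_{i=1}^2\mathbb E\Big[\big|\varphi-\tfrac M2t_i\big|\ \Big|\ t=t_i\Big]\ge\frac14\cdot\frac12\cdot\frac{M\delta}2.$$
The last inequality holds because the two laws of $Wx$ share mass at least $1/2$, and the two targets are $M\delta/2$ apart. For large $d$, the loss is therefore $\Omega(M/\sqrt m)$. ∎
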